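# On the limits of memoryless barrier Lyapunov control under actuator lag

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barrier Lyapunov function (BLF) designs enforce an output constraint from every initial state that satisfies it. In this article, we ask how much of this guarantee remains when the input passes through an unmeasured first-order actuator with time constant $\mu$. For a chain of $n$ integrators, we show that the unified asymmetric BLF law of Rayabagi *et al.* retains it under every sufficiently small constant lag. We then exhibit an analytic actuator, with rate within a factor $1\pm\varepsilon$ of $1/\mu$, for which no locally Lipschitz memoryless law retains it. Specifically, let $\mu$ be small, and let the plant be in strict feedback form with control coefficients between positive bounds, drift of at most linear growth, and divergence bounded below. Then the initial states of plant and actuator from which the tracking error stays in an interval of length $L$ have volume at most $CL^{n+1}(\varepsilon\mu)^{-n(n+1)/2}$, whatever the law. For the regulation of integrator chains with small $\varepsilon$, an affine law attains this bound up to a factor depending only on $n$. For a single integrator, the optimal area is asymptotic to $2L^2/(\varepsilon\mu)$ as $\varepsilon\to0$, and the unified law with a small gain attains this constant for every asymmetry.

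## I. Introduction

Output constraints are often enforced by backstepping with a Lyapunov function that is infinite on the constraint boundary. The logarithmic barrier was used for this purpose in [2], and was extended to asymmetric constraints in [3] by means of a switching function. A smooth rational barrier appeared in [4]. Recently, Rayabagi *et al.* [1] gave a smooth logarithmic barrier that covers symmetric and asymmetric constraints with one formula. Their law yields exponential convergence, constraint satisfaction and a bounded input from every initial state whose tracking error is admissible [1, Theorems 2 and 3]. It differs from the law of [3] in a second respect: its first stabilizing function is proportional to the gradient of the barrier, and is thus itself singular at the boundary. We shall see that this choice lets the guarantee survive an actuator lag, which the guarantee of [3] does not. This raises the question of how far a better barrier, or a better stabilizing function, could go.

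Ignored input dynamics have a long history. Global results have been obtained by nonlinear damping [5], small-gain arguments [6] and dissipativity [7], under structural conditions on the ignored system. When the relative degree is raised, the usual guarantees are semiglobal [8], [9]. For constrained systems, [10] treats ignored input dynamics by integral quadratic constraints and an auxiliary filter, with a feasibility condition to be met along the trajectory. Filters also replace unmeasured derivatives in funnel control [11]. The closest negative results known to us are [12], where nonlinearities in unmeasured states prevent global output feedback stabilization, and [13], where criteria for unbounded solutions are used to rule out global stabilization. The obstruction found here is quantitative, and it is present even for a single integrator. We are not aware of an earlier bound on the size of the safe set that holds for all memoryless laws.

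Our proofs use three classical ideas: Popov's passivity argument, interpolation inequalities of Landau–Kolmogorov type, and volume counting by Liouville's formula, as in the theory of invariance entropy [14]. The contributions are as follows:

1. For integrator chains, we extend the global guarantee of [1] to small constant lags (Theorem 1). For $n\ge2$, the law of [3] loses this guarantee under every constant lag (Proposition 1).
2. We construct an actuator, arbitrarily close in rate to a constant lag, under which every locally Lipschitz memoryless law has a safe set of finite volume (Theorem 2). The law may be time varying, arbitrarily singular at the boundary, and designed with exact knowledge of the actuator. The lag is taken small, and the plant must satisfy growth and divergence conditions, which both examples of [1] do.
3. For the regulation of integrator chains with small $\varepsilon$, we show that the bound is sharp up to a factor depending only on $n$ (Theorem 3). It is attained by an affine law, so in this setting barriers can improve the safe volume by at most a constant factor.
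4. For a single integrator, we find the asymptotically exact constant and show that the unified law attains it (Theorem 4).

## II. Preliminaries and Problem Formulation

### A. System description

Consider the plant

$$\dot x_i=f_i(x_1,\dots,x_i)+g_i(x_1,\dots,x_i)\,x_{i+1},\quad 1\le i\le n,\qquad y=x_1,\tag{1}$$

where $f_i,g_i$ are smooth and $x_{n+1}=v$ is the signal delivered by the actuator. The case $f_i=0$, $g_i=1$ is called the *integrator chain*. In [1], $v$ equals the command $u$. Here it obeys

$$\mu\dot v=(1+\theta)(u-v),\qquad \theta=\varepsilon\tanh(v)\tanh(u-v),\tag{2}$$

with $\mu>0$ and $0\le\varepsilon\le1/2$. For $\varepsilon=0$, this is a linear lag. For $\varepsilon>0$, the actuator builds up effort slightly faster than it releases it. In both cases, its step response is monotone and converges exponentially.

The error $z_1=y-y_d$ is required to remain in $\mathcal Z_1=(-k_a,k_b)$, where $k_a,k_b>0$. We write

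$$x=(x_1,\dots,x_n),\quad \xi=(x,v),\quad L=k_a+k_b,\quad N=n(n+1)/2,\quad D=d/dt.$$

Lebesgue measure is denoted by $\operatorname{vol}$, and $e_j$ is the $j$th unit vector.

**Assumption 1.** The reference $y_d$ is $\mathcal C^1$, $|\dot y_d|\le Y_1$, and $|y_d(t)+z|<k_y$ for all $t\ge0$ and $z\in\mathcal Z_1$.

**Assumption 2.** There are constants $0<g_0\le\bar g$ and $F\ge0$ such that, whenever $|x_1|<k_y$,

$$g_0\le g_i\le\bar g,\qquad |f_i|\le F\Big(1+\sum_{j=2}^i|x_j|\Big),\qquad \sum_{i=1}^n\frac{\partial (f_i+g_ix_{i+1})}{\partial x_i}\ge-F.$$

Both numerical examples of [1] satisfy Assumption 2. The integrator chain satisfies it with $F=0$.

**Definition 1.** A *memoryless law* is a function $u=\alpha(t,x)$, defined for $t\ge0$ and $x_1-y_d(t)\in\mathcal Z_1$, that is continuous and is locally Lipschitz in $x$, locally uniformly in $t$.

**Definition 2.** For a given law, the *safe set* $\mathcal S_T$ consists of the initial states $\xi(0)$ whose solution exists on $[0,T]$ with $z_1\in\mathcal Z_1$. We put $\mathcal S_\infty=\bigcap_{T>0}\mathcal S_T$.

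The set $\mathcal S_T$ is open, by continuous dependence on initial conditions. Suppose that $z_1(0)\in\mathcal Z_1$ but $\xi(0)\notin\mathcal S_T$. Then, by time $T$, either $u$ becomes unbounded or $z_1$ reaches the boundary of $\mathcal Z_1$. Indeed, if $u$ stays bounded, then Assumption 2 bounds $\xi$ and $\dot\xi$, so the solution has a limit, which must lie on the boundary.

### B. Preliminary results

*1) The unified law [1].* The barrier and its derivative are

$$V_1=k_a\log\frac{k_a}{k_a+z_1}+k_b\log\frac{k_b}{k_b-z_1},\qquad \phi=V_1'=\frac{Lz_1}{(k_a+z_1)(k_b-z_1)}.$$

Since $V_1$ is convex and $\phi/z_1\ge4/L$, we have

$$z_1\phi\ge V_1\ge 2z_1^2/L.\tag{3}$$

For the integrator chain, with $z_{i+1}=x_{i+1}-\alpha_i$, the law is $u=\alpha_n$, where

$$\alpha_1=\dot y_d-c\phi,\quad \alpha_2=\dot\alpha_1-\kappa_2z_2-\phi,\quad \alpha_i=\dot\alpha_{i-1}-\kappa_iz_i-z_{i-1}\ \ (i\ge3).\tag{4}$$

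Here $\kappa_i>0$ and $c=\kappa_1\max\{k_a,k_b\}^2/\min\{k_a,k_b\}$. This law is memoryless, because $\dot\alpha_{i-1}$ involves only $t$ and $x_1,\dots,x_i$.

*2) The Meyer–Kalman–Yakubovich lemma [15, Section 3.5].* No minimality is needed in the following statement.

**Lemma 1.** Let $A$ be Hurwitz, and suppose that $Z(s)=e_1^T(sI-A)^{-1}b$ satisfies $\operatorname{Re}Z(\mathrm i\omega)\ge\delta/(1+\omega^2)$ for some $\delta>0$ and all real $\omega$. Then there is $\Pi=\Pi^T>0$ with $\Pi A+A^T\Pi<0$ and $\Pi b=e_1$.

*3) Liouville's formula.* Write (2) as $\dot v=\psi(u,v)$. Let $\Phi_{s,t}$ map the closed-loop state at time $t$ to the state at time $s\ge t$. For measurable $E$ in its domain,

$$\operatorname{vol}(\Phi_{s,t}E)=\int_EJ\,d\xi,\qquad J=\exp\int_t^s\Delta,\qquad \Delta=\sum_{i=1}^n\frac{\partial(f_i+g_ix_{i+1})}{\partial x_i}+\frac{\partial\psi}{\partial v},\tag{5}$$

where $\Delta$ is evaluated along the solution. No derivative of $\alpha$ occurs, because $\alpha$ does not depend on $v$. The formula therefore extends from smooth to locally Lipschitz laws by mollification.

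## III. The Unified Law under a Constant Lag

In this section, the plant is the integrator chain and $\varepsilon=0$.

**Theorem 1.** Let $y_d\in\mathcal C^{n+1}$ be bounded, together with its first $n+1$ derivatives. For all $k_a,k_b$ and all positive gains, there is $\mu^*>0$ such that the following holds under (4) for $0<\mu\le\mu^*$. Every solution with $z_1(0)\in\mathcal Z_1$ exists for all time, $z_1$ stays in a compact subset of $\mathcal Z_1$, and $u$ is bounded. If $y_d$ is constant, then $z_1,\dot z_1,\dots,z_1^{(n)}$ converge to zero exponentially, at a rate independent of the initial state.

*Proof.* Put $z_{n+1}=v-u$. Along solutions, (4) gives

$$z_2=\dot z_1+c\phi,\qquad z_3=(D+\kappa_2)z_2+\phi,\qquad z_{i+1}=(D+\kappa_i)z_i+z_{i-1}\quad(i\ge3).$$

Let $\Lambda$ be the tridiagonal matrix with diagonal $\kappa_2,\dots,\kappa_n$, superdiagonal $-1$ and subdiagonal $1$. Let $P(s)=\det(sI+\Lambda)$, and let $R(s)$ be the same determinant with the first row and column removed. For $n=1$, take $P=1$ and $R=0$. The recursion for tridiagonal determinants yields

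$$v-u=P(D)z_2+R(D)\phi.\tag{6}$$

Since $v-u=-\mu y^{(n+1)}$, we obtain, with $Q=cP+R$,

$$\big(\mu D^n+P(D)\big)\dot z_1=-Q(D)\phi-\mu y_d^{(n+1)}.\tag{7}$$

As $\Lambda+\Lambda^T>0$, the function $R/P=e_1^T(sI+\Lambda)^{-1}e_1$ is bounded and has nonnegative real part on $\operatorname{Re}s\ge0$. Hence $Q$ is Hurwitz, and $\operatorname{Re}(P/Q)\ge\delta_0$ on this half-plane for some $\delta_0>0$. Also, $s^n/Q=s/c+G(s)$, with $G$ bounded there. For $\mu\sup|G|\le\delta_0/2$, it follows that

$$\operatorname{Re}\frac{\mu s^n+P}{Q}\ge\frac{\delta_0}{2}\qquad(\operatorname{Re}s\ge0).$$

Thus $\mu s^n+P$ is Hurwitz, and $Z=Q/(\mu s^n+P)$ satisfies the frequency condition of Lemma 1.

Write $s^n+P/\mu=s^n+\sum_{j=1}^n a_js^{n-j}$ and $Q/\mu=\sum_{j=1}^n b_js^{n-j}$. Define

$$\zeta_1=\dot z_1,\qquad \zeta_{j+1}=\dot\zeta_j+a_j\zeta_1+b_j\phi\quad(j<n).$$

The map $(z_1,\dots,z_1^{(n)})\mapsto(z_1,\zeta)$ is a triangular diffeomorphism of $\mathcal Z_1\times\mathbb R^n$ that fixes the origin. Equation (7) becomes

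$$\dot z_1=\zeta_1,\qquad\dot\zeta=A\zeta-b\phi-e_ny_d^{(n+1)},$$

where $(A,b)$ is the observer form of $Z$. Take $\Pi$ from Lemma 1. For some $\delta_1,C>0$,

$$D\big(V_1+\tfrac12\zeta^T\Pi\zeta\big)\le-\delta_1|\zeta|^2+C|\zeta|\,|y_d^{(n+1)}|,$$

$$D(z_1\zeta_1)\le\zeta_1^2-b_1z_1\phi+C|z_1|\big(|\zeta|+|y_d^{(n+1)}|\big),$$

where $b_1=c/\mu>0$. Let $W=V_1+\frac12\zeta^T\Pi\zeta+\vartheta z_1\zeta_1$, with $\vartheta>0$ small. By (3) and Young's inequality, $W$ is comparable to $V_1+|\zeta|^2$, and $\dot W\le-\lambda W+C|y_d^{(n+1)}|^2$ for some $\lambda>0$. The sublevel sets of $W$ are compact in $\mathcal Z_1\times\mathbb R^n$, and the diffeomorphism and its inverse are Lipschitz on compact sets. All the assertions follow. ∎

The law of [3] uses the same recursion, with its own barrier derivative $\phi$ and a bounded first stabilizing function. It is covered by the next result.

**Proposition 1.** Let $n\ge2$ and $y_d=0$. In (4), replace $\alpha_1$ and $\phi$ by functions of $z_1$ that are smooth on $(0,k_b)$ and satisfy $|\alpha_1|\le C$ and $|\phi|\le C/(k_b-z_1)$ there. Then, for every $\mu>0$, there is a nonempty open set of initial states from which $z_1$ reaches $k_b$ in finite time.

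*Proof.* Now (6) gives $(\mu D^n+P(D))\dot z_1=P(D)\alpha_1-R(D)\phi$. Pass to the observer form as above. Since $\deg R=n-2$,

$$\dot z_1(t)=e_1^Te^{At}\zeta(0)+\int_0^t\big[h_1(t-s)\alpha_1(z_1(s))-h_2(t-s)\phi(z_1(s))\big]ds,$$

where $|h_1(t)|\le C$ and $|h_2(t)|\le Ct$ on $[0,1]$. Start with $k_b-\delta<z_1(0)<k_b$ and $|\zeta(0)-2e_1|<1/4$, where $\delta$ is small.

If $\dot z_1\ge1$ on $[0,t]$, then $t\le\delta$ and $k_b-z_1(s)\ge t-s$. The integrand is therefore bounded, and $|\dot z_1(t)-2|\le1/4+C\delta$, with $C$ independent of $\delta$. For small $\delta$, the inequality $\dot z_1>1$ thus persists. The $\zeta$-equation is linear, so the solution continues until $z_1$ reaches $k_b$. ∎

## IV. A Volume Bound for All Memoryless Laws

We now take $\varepsilon>0$. The argument rests on two facts. Each reversal of the actuator expands phase volume by a fixed factor, whatever the law. Moreover, a large state can keep its output confined only if the actuator reverses quickly.

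We say that a solution *sweeps* on a time interval if $v$ takes both a value $\ge1$ and a value $\le-1$ on it. Assumptions 1 and 2 are in force throughout this section.

### A. Expansion caused by a sweep

**Lemma 2.** Along every solution of every memoryless law,

$$\Delta\ge-F-\frac{1+3\varepsilon}{\mu}+\frac{\varepsilon}{1+\varepsilon}\,|D\tanh v|.\tag{8}$$

If $F\mu\le1/2$, then $J\ge e^{-3\tau/\mu}$ over any interval of length $\tau$, and $J\ge e^{\varepsilon-3\tau/\mu}$ if the solution sweeps on it.

*Proof.* Put $\delta=u-v$ and $\varrho(\delta)=\delta\tanh\delta$. Then $|\varrho'|\le3/2$ and $\varrho(\delta)\ge|\delta|-1$. Hence

$$\mu\frac{\partial\psi}{\partial v}=-1-\varepsilon\tanh(v)\varrho'(\delta)+\varepsilon\operatorname{sech}^2(v)\varrho(\delta)\ge-1-3\varepsilon+\varepsilon\operatorname{sech}^2(v)|\delta|.$$

Since $|\delta|\ge\mu|\dot v|/(1+\varepsilon)$, this gives (8). During a sweep, the total variation of $\tanh v$ is at least $2\tanh1>3/2\ge1+\varepsilon$. The bounds on $J$ follow from (5). ∎

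### B. Solutions that do not sweep

**Lemma 3.** There are constants $\eta\in(0,1]$ and $C_1$, depending only on $n,g_0,\bar g$, with the following property. Let $w_1,\dots,w_n$ be $\mathcal C^1$, and let $w_{n+1}$, $\gamma_i$ and $d_i$ be continuous on $[0,1]$. Suppose that, for $1\le i\le n$,

$$w_i'=\gamma_iw_{i+1}+d_i,\qquad g_0\le\gamma_i\le\bar g,\qquad |d_i|\le\eta\Big(1+\sum_{j=1}^i|w_j|\Big).$$

If $|w_1|\le1$ and $w_{n+1}\ge-1$ on $[0,1]$, then $\max_{i\le n+1}|w_i|\le C_1$ on a set of measure at least $1/6$.

*Proof.* Below, $C$ denotes constants depending only on $n,g_0,\bar g$.

*Step 1.* Suppose that $q_i'=\gamma_iq_{i+1}$ for $i\le n$, $q_{n+1}\ge0$ and $|q_1|\le B$ on $I=[s-r,s+r]$. We claim that

$$|q_i(s)|\le CBr^{1-i},\qquad i\le n.\tag{9}$$

Every closed subinterval of length $\ell$ contains a point at which $|q_i|\le CB\ell^{1-i}$. This is clear for $i=1$. To pass from $i$ to $i+1$, choose such points in the first and last thirds of the subinterval, and apply the mean value theorem.

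The function $q_n$ is nondecreasing. Choosing such points in the two outer quarters of $I$, we get $|q_n|\le CBr^{1-n}$ on the whole middle half. For $i=n-1,\dots,1$ in turn, $q_i$ satisfies the required bound at one point of the middle half, and $|q_i'|\le CBr^{-i}$ there. It therefore satisfies the bound on all of the middle half, proving (9).

*Step 2.* Put $\rho(s)=\min\{s,1-s\}$ and

$$M=\max_{i\le n}\ \max_{0\le s\le1}\ \rho(s)^{i-1}|w_i(s)|<\infty.$$

Fix $s\in(0,1)$ and let $r=\rho(s)/2$. On $I$, we have $\rho\ge r$, so $|d_i|\le Er^{1-i}$, where $E=\eta(1+nM)$. Let $p_{n+1}=-1$, and solve $p_i'=\gamma_ip_{i+1}+d_i$ with $p_i(s)=0$. Downward induction gives $|p_i|\le C(1+E)r^{2-i}$ on $I$.

Step 1 applies to $q=w-p$, with $B=C(1+E)$. Since $q_i(s)=w_i(s)$ for $i\le n$, we conclude that

$$M\le C(1+\eta+\eta nM).$$

Choose $\eta$ so that $C\eta n\le1/2$. Then $M$ is bounded by a constant, and so are $w_1,\dots,w_n$ on $[1/3,2/3]$.

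*Step 3.* As $w_{n+1}+1\ge0$,

$$g_0\int_{1/3}^{2/3}(w_{n+1}+1)\,ds\le\int_{1/3}^{2/3}(w_n'-d_n+\gamma_n)\,ds\le C.$$

By Markov's inequality, $w_{n+1}+1\le6C/g_0$ on at least half of $[1/3,2/3]$. ∎

### C. The volume bound

Define

$$\mu_0=\min\Big\{1,\ L,\ \frac{L}{Y_1},\ \frac{\eta\min\{1,L\}}{2F}\Big\},$$

omitting any term whose denominator is zero. Note that $F\mu_0\le1/2$.

**Lemma 4.** Let $\mu\le\mu_0$ and $0<\tau\le\varepsilon\mu/12$, and put $\Gamma=24(4C_1L)^{n+1}$. Let $K$ be a compact set of states at time $t$ whose solutions exist on $[t,t+\tau]$. If $\operatorname{vol}K\ge\Gamma\tau^{-N}$, then

$$\operatorname{vol}(\Phi_{t+\tau,t}K)\ge e^{\varepsilon/4}\operatorname{vol}K.$$

*Proof.* Let $K_0\subset K$ consist of the states whose solutions do not sweep on $[t,t+\tau]$. For such a solution, set

$$w_1(s)=\frac{x_1(t+\tau s)-y_d(t)}{2L},\qquad w_i(s)=\frac{\tau^{i-1}x_i(t+\tau s)}{2L}\quad(2\le i\le n+1).$$

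Then $|w_1|\le1$, because $Y_1\tau\le L$. Also, $w_i'=g_iw_{i+1}+d_i$, where

$$|d_i|=\frac{\tau^i|f_i|}{2L}\le\tau F\Big(\frac1{2L}+\sum_{j=2}^i|w_j|\Big)\le\eta\Big(1+\sum_{j=1}^i|w_j|\Big).$$

Either $v>-1$ throughout the interval or $v<1$ throughout it. Since $\tau^n\le2L$, Lemma 3 applies to $w$ or to $-w$. The solution therefore spends time at least $\tau/6$ in the box

$$\mathcal B=\big\{|x_1-y_d(t)|\le2C_1L,\ \ |x_i|\le2C_1L\tau^{1-i}\ \text{ for }2\le i\le n+1\big\},$$

whose volume is $(4C_1L)^{n+1}\tau^{-N}$. By Fubini's theorem, (5) and Lemma 2,

$$\frac\tau6\operatorname{vol}K_0\le\int_t^{t+\tau}\operatorname{vol}\{\xi\in K:\Phi_{s,t}\xi\in\mathcal B\}\,ds\le\tau e^{3\tau/\mu}\operatorname{vol}\mathcal B.$$

Hence $\operatorname{vol}K_0\le12\operatorname{vol}\mathcal B\le\frac12\operatorname{vol}K$. Applying Lemma 2 separately on $K_0$ and on its complement in $K$ gives

$$\operatorname{vol}(\Phi_{t+\tau,t}K)\ge e^{-\varepsilon/4}\,\frac{1+e^\varepsilon}{2}\operatorname{vol}K\ge e^{\varepsilon/4}\operatorname{vol}K.\qquad∎$$

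We can now state the main result.

**Theorem 2.** Consider (1) and (2) under Assumptions 1 and 2, with $0<\varepsilon\le1/2$ and $0<T\le\mu\le\mu_0$. For every memoryless law,

$$\operatorname{vol}\mathcal S_T\le C\,(k_a+k_b)^{n+1}(\varepsilon T)^{-n(n+1)/2},\tag{10}$$

where $C$ depends only on $n,g_0,\bar g$. In particular, $\operatorname{vol}\mathcal S_\infty\le CL^{n+1}(\varepsilon\mu)^{-N}$.

*Proof.* Put

$$\tau_j=\frac{\varepsilon T}{12N}\,e^{-j\varepsilon/(4N)},\qquad t_0=0,\qquad t_{j+1}=t_j+\tau_j.$$

Then $\tau_j\le\varepsilon\mu/12$. Since $1-e^{-s}\ge s/2$ on $[0,1]$, we also have $\sum_j\tau_j\le2T/3$.

Suppose that a compact set $K\subset\mathcal S_T$ has $\operatorname{vol}K\ge\Gamma\tau_0^{-N}$. As $\tau_{j+1}^{-N}=e^{\varepsilon/4}\tau_j^{-N}$, Lemma 4 gives, by induction,

$$\operatorname{vol}(\Phi_{t_j,0}K)\ge\Gamma\tau_j^{-N}\longrightarrow\infty.$$

However, all these sets lie in the image of the compact set $[0,T]\times K$ under the continuous flow, and this image is bounded. The contradiction shows that every compact subset of $\mathcal S_T$ has volume less than $\Gamma\tau_0^{-N}$. Inner regularity of Lebesgue measure yields (10). ∎

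**Corollary 1.** Under the hypotheses of Theorem 2, let $n\ge2$, and let $I$ be any interval of positive length. The plant states $x(0)$ that are safe up to time $T$ for every $v(0)\in I$ form a set of finite measure.

*Proof.* The product of this set with $I$ is contained in $\mathcal S_T$. ∎

The domain of the guarantee in [1] has infinite measure when $n\ge2$. Thus no change of barrier, stabilizing functions or gains within the class of memoryless laws extends that guarantee to the actuator (2), however small $\mu$ and $\varepsilon>0$ are.

**Remark 1.** Theorem 2 does not cover dynamic controllers, and it says nothing about a set of measure zero, such as the slice $v(0)=0$. It is also essential that $v$ be unmeasured. The map $u\mapsto\psi(u,v)$ is a diffeomorphism of $\mathbb R$, so a law that measures $v$ can assign $\dot v$ freely. The design of [1] for order $n+1$ then applies.

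**Remark 2.** Assumption 2 cannot be omitted. For $\dot x_1=x_2$, $\dot x_2=-x_2-x_2^3+v$ and $u=0$, we have $D\arctan|x_2|\le-|x_2|+|v|$ almost everywhere. Hence $\int_0^\infty|x_2|\,dt\le\pi/2+2\mu|v(0)|$, regardless of $x_2(0)$. If $y_d=0$ and $L>\pi$, then $\mathcal S_\infty$ has infinite volume.

## V. Control Design and Analysis

We next show that (10) is sharp in $L$, $\varepsilon$ and $T$ simultaneously. The design makes the closed loop oscillate as fast as the damping supplied by the lag permits.

**Theorem 3.** Let (1) be the integrator chain, and let $y_d=0$. There are $\varepsilon_0,c_n>0$, depending only on $n$, with the following property. For $0<\varepsilon\le\varepsilon_0$, $0<T\le\mu$ and all $k_a,k_b>0$, there exist a smooth memoryless law, affine in $x$, and an ellipsoid $\mathcal E\subset\mathcal S_T$ such that

$$\operatorname{vol}\mathcal E\ge c_nL^{n+1}(\varepsilon T)^{-N}.$$

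If $T=\mu$, then every solution from $\mathcal E$ converges exponentially to zero and satisfies

$$-k_ae^{-\lambda t}<y(t)<k_be^{-\lambda t}\quad(t\ge0),\qquad\lambda=\frac1{2(n+1)\mu}.\tag{11}$$

*Proof.* *Step 1: the law.* Let $p_0(s)=\prod_{j=0}^n\big(s-\mathrm i(j-n/2)\big)$. This polynomial is real, its roots are simple and imaginary, and their sum is zero. Put $\sigma=2\lambda$. For $\omega\ge\sigma$, define

$$\chi(s)=\omega^{n+1}p_0\Big(\frac{s+\sigma}{\omega}\Big)=s^{n+1}+\sum_{j=0}^n\chi_js^j.$$

Then $\chi_n=(n+1)\sigma=1/\mu$ and $|\chi_j|\le C\omega^{n+1-j}$, where $C$ depends only on $n$. With $y_r=\frac12(k_b-k_a)e^{-\lambda t}$ and $\tilde y=y-y_r$, choose

$$u=y_r^{(n)}+\mu y_r^{(n+1)}-\mu\sum_{j=0}^{n-1}\chi_j\tilde y^{(j)}.$$

This law does not involve $v$. Substitution in (2) gives

$$\chi(D)\tilde y=\theta\Big(y_r^{(n+1)}-\sum_{j=0}^n\chi_j\tilde y^{(j)}\Big).\tag{12}$$

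*Step 2: the estimate.* Let $w_j=\omega^{-j}(D+\sigma)^j\tilde y$ for $0\le j\le n$, and let $A_0$ be the companion matrix of $p_0$. Then

$$\dot w=(\omega A_0-\sigma I)w+\omega^{-n}\big(\chi(D)\tilde y\big)e_{n+1}.$$

The flow of $A_0$ preserves some inner-product norm $\|\cdot\|$, which we scale so that $|w_0|\le\|w\|$. Since $\sigma\le\omega$,

$$|\tilde y^{(j)}|\le C\omega^j\|w\|\quad(j\le n),\qquad|y_r^{(n+1)}|\le\tfrac12L\omega^{n+1}e^{-\lambda t}.$$

By (12), the function $m=e^{\lambda t}\|w\|$ satisfies, almost everywhere,

$$\dot m\le-\tfrac12\sigma m+C_0\varepsilon\omega\big(m+\tfrac12L\big),\tag{13}$$

where $C_0$ depends only on $n$.

*Step 3: the choice of $\omega$.* Set

$$\omega=\frac1{5(n+1)C_0\varepsilon T},\qquad\varepsilon_0=\min\Big\{\frac12,\frac1{5C_0}\Big\},$$

so that $\omega\ge\sigma$. Let $\mathcal E=\{\|w(0)\|<L/4\}$. The map $\xi(0)\mapsto w(0)$ is affine and triangular, with determinant $\omega^{-N}$. Hence $\mathcal E$ has the stated volume.

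As $C_0\varepsilon\omega\le1/(10T)$, (13) gives $m+L/2\le\frac34Le^{1/10}<L$ on $[0,T]$. Thus $m<L/2$, which implies the inequalities in (11) on $[0,T]$. If $T=\mu$, then $C_0\varepsilon\omega=\sigma/5$, and the right side of (13) is negative near $m=L/2$. In this case, $m<L/2$ for all time. ∎

**Remark 3.** The proof uses only $|\theta|\le\varepsilon$, so the same law works for every measurable variation of the actuator rate within this range. It is linear and time invariant when $k_a=k_b$. For $\mu\le\min\{1,L\}$ and $\varepsilon\le\varepsilon_0$, Theorems 2 and 3 determine the optimal safe volume of the regulated integrator chain up to a factor depending only on $n$, uniformly in the ratio $k_b/k_a$.

## VI. Example: The Single Integrator

For $\dot y=v$ and $y_d=0$, the constant can be found exactly in the limit of small $\varepsilon$. The unified law (4) reduces to $u=-c\phi(y)$. The following result concerns constraint satisfaction only.

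**Theorem 4.** Fix $k_a,k_b>0$ and $0<\mu\le\min\{1,L\}$.

(i) With the supremum taken over all memoryless laws,

$$\lim_{\varepsilon\to0}\ \frac{\varepsilon\mu}{L^2}\,\sup_\alpha\operatorname{vol}\mathcal S_\infty=2.$$

(ii) For every $0<\varepsilon\le1/2$, the unified law satisfies

$$\liminf_{\kappa_1\to0}\operatorname{vol}\mathcal S_\infty\ge\frac{2(1-\varepsilon)^2L^2}{\varepsilon\mu}.$$

*Proof.* We first prove the upper bound in (i). Fix $\beta\in(0,1)$, put $\tau=\beta\mu$, and define $v_*$ by $\tanh v_*=1-\beta$.

Consider a safe solution on an interval of length $\tau$. Cut the interval whenever $v$ has taken both a value $\ge v_*$ and a value $\le-v_*$ since the preceding cut, or since the start. If there are $j$ cuts, then the total variation of $\tanh v$ is at least $2(1-\beta)j$. On each of the $j+1$ pieces, either $v\ge-v_*$ or $v\le v_*$ throughout. Since $\dot y=v$ and $y$ is confined to an interval of length $L$,

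$$\int|v|\,dt\le(j+1)L+2v_*\tau.$$

Consequently, (8) gives

$$\log J\ge-\beta+\frac{2(1-\beta)\varepsilon}{(1+\varepsilon)L}\int|v|\,dt-C_\beta\varepsilon,\tag{14}$$

where $C_\beta$ depends only on $\beta,\mu,L$.

Let $K\subset\mathcal S_\infty$ be compact, of positive area, and put $m(t)=\operatorname{vol}(\Phi_{t,0}K)$. Choose the state at time $t$ uniformly from $\Phi_{t,0}K$. At each time in $[t,t+\tau]$, its density is at most $e^{3\beta}/m(t)$, by Lemma 2. The marginal density of $v$ is then at most $Le^{3\beta}/m(t)$, so the mean of $|v|$ is at least $m(t)e^{-3\beta}/(4L)$. Jensen's inequality and (14) yield

$$\log\frac{m(t+\tau)}{m(t)}\ge\beta\left[\frac{(1-\beta)e^{-3\beta}}{1+\varepsilon}\cdot\frac{\varepsilon\mu\,m(t)}{2L^2}-1\right]-C_\beta\varepsilon.$$

Suppose that

$$\frac{\varepsilon\mu\,m(0)}{2L^2}\ge e^{3\beta}\,\frac{1+\beta}{1-\beta}.$$

If $\varepsilon$ is small in terms of $\beta,\mu,L$, then $m$ is multiplied by at least $e^{\beta^2/2}$ on each successive interval. But Theorem 2, applied to the time-shifted law, bounds $m(t)$ uniformly in $t$. This is a contradiction. Inner regularity, followed by letting $\varepsilon\to0$ and then $\beta\to0$, proves the upper bound.

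It remains to prove (ii), which also gives the lower bound in (i). Fix $0<s<(1-\varepsilon)^2L/(\varepsilon\mu)$. Put $h=cV_1$, $H=\mu s^2/(2(1-\varepsilon))$ and

$$\mathcal E=\big\{(y,v):\tfrac12\mu v^2+(1+\varepsilon)h(y)<(1-\varepsilon)H\big\}.$$

As $\kappa_1\downarrow0$, this set increases to $\mathcal Z_1\times(-s,s)$. Thus $\operatorname{vol}\mathcal E\to2Ls$. By the choice of $s$, for small $\kappa_1$ we have

$$\tfrac12(1-\varepsilon)\operatorname{vol}\mathcal E>2\varepsilon H.\tag{15}$$

Suppose that a solution from $\mathcal E$ first reaches $h=H$ at time $t_1$. We may take $y(t_1)>0$, the other case being the mirror image. Then $v>0$ just before $t_1$. Let $(t_0,t_1)$, with $t_0\ge0$, be the maximal interval on which $v>0$.

Integrate the identity $D(\frac12\mu v^2)=-(1+\theta)(Dh+v^2)$, noting that $h$ decreases while $y<0$ and increases while $y>0$. For $t\in[t_0,t_1]$, this gives

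$$\tfrac12\mu v(t)^2+(1+\varepsilon)h(y(t))\ge(1-\varepsilon)H+(1-\varepsilon)\int_t^{t_1}v^2\,dt'.\tag{16}$$

The arc therefore lies outside $\mathcal E$. In particular, $t_0>0$ and $v(t_0)=0$. As $v$ becomes positive after $t_0$, we must have $y(t_0)\le0$. Hence the arc passes above the whole of $\mathcal E$, and

$$\int_{t_0}^{t_1}v^2\,dt=\int v\,dy\ge\tfrac12\operatorname{vol}\mathcal E.$$

Since $h(y(t_0))\le H$, (16) at $t=t_0$ contradicts (15). Thus $h<H$ at all times, $u$ and $v$ are bounded, and $\mathcal E\subset\mathcal S_\infty$. Letting $s$ increase to $(1-\varepsilon)^2L/(\varepsilon\mu)$ proves (ii). ∎

## VII. Conclusion

In this article, we determined how far the global guarantee of the unified asymmetric BLF extends in the presence of an unmeasured actuator. For integrator chains, it survives every sufficiently small constant lag. An arbitrarily small difference between the rates at which the actuator builds and releases effort destroys it for every locally Lipschitz memoryless law, for small lags and plants satisfying Assumption 2. For regulated integrator chains with small $\mu$ and $\varepsilon$, the best safe volume is of order $(k_a+k_b)^{n+1}(\varepsilon\mu)^{-n(n+1)/2}$. For a single integrator, the unified law is asymptotically optimal, including the constant. We leave open the exact constant for $n\ge2$, and whether time-invariant stabilizing laws attain the optimal order uniformly in the asymmetry.
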